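# Exact Grasp Efficiency Faster than the Convex Hull in Even Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The efficiency of a frictionless grasp or fixture is the distance from the origin to the nearest facet of the convex hull of $n$ wrenches in $\mathbb{R}^d$. Teichmann and Mishra asked whether this facet can be found exactly in less than the $O(n^{\lfloor d/2\rfloor})$ time needed to build the hull. We show that it can in every fixed even dimension $d\ge4$. This includes $d=6$ for one object and $d=6k$ for an assembly of $k$ objects. The algorithm takes expected time $O(n^{d/2-\delta})$ on a real RAM, where $\delta>0$ depends on $d$ and is very small. It rests on a structure theorem: in even dimension, all but $O(n^{d/2-\delta})$ vertices of a simple polytope with $n$ facets have a neighborhood of radius $n^\delta$ that is combinatorially a piece of a product of polygons. In the same dimensions, the theorem also lowers the exponent of the preprocessing time for polytope membership with $O(n^\varepsilon)$ query time.

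## 1 Introduction

Suppose that a rigid object is held by $n$ frictionless point contacts, and that we wish to know exactly how large a disturbance they can resist. The standard method builds a convex hull in six dimensions, which may have on the order of $n^3$ facets, and then inspects every facet. The answer depends on only one of them. We show that polytopes with this many faces are regular enough to be searched without listing their faces.

### 1.1 Grasping Theory

A finger at a boundary point $\mathbf p$, pushing with unit force along the inward normal $\mathbf n(\mathbf p)$, exerts the wrench $[\mathbf n(\mathbf p),\mathbf p\times\mathbf n(\mathbf p)]\in\mathbb R^6$. Let $W$ be the set of wrenches of a grasp. Its *efficiency* is the radius of the largest ball about the origin that lies in $\operatorname{conv}W$ [KMY92, FC92]. Teichmann and Mishra [TM00] extend this measure to assemblies of $k$ objects, whose wrenches lie in $\mathbb R^{6k}$.

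Their algorithms for selecting grasps and fixtures evaluate the efficiency of many random samples. They identify this step as a bottleneck and ask for a faster exact method for the following problem.

> [**NearestFacet**]: Given $n$ points in $\mathbb R^d$ whose convex hull has the origin in its interior, find a facet of the hull closest to the origin.

### 1.2 Optimization and Structure

The polar of the hull is $P=\{x: w\cdot x\le1\text{ for all }w\in W\}$, and the efficiency is $1/\max_{x\in P}\|x\|$. Thus **NearestFacet** is a special case of

> [**MaxQuad**]: Given $n$ half-spaces in $\mathbb R^d$ whose intersection $P$ is bounded and has interior points, maximize a given convex quadratic function over $P$.

Write $d=2m$. A product of $m$ polygons can have on the order of $n^m$ vertices, but they have a short description: choose two consecutive edges from each polygon. We show that, locally, there is essentially no other way to have so many vertices.

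A *grid of radius $\ell$* in a simple $d$-polytope consists of $m$ sequences $a^i_{-\ell},\dots,a^i_{\ell+1}$ $(1\le i\le m)$ of facets, all distinct, with the following property. For every $z\in\{-\ell,\dots,\ell\}^m$, the $2m$ facets $a^i_{z_i},a^i_{z_i+1}$ meet in a vertex $v(z)$. The *center* of the grid is $v(0)$.

**Theorem 1.1** *For every even $d=2m\ge4$ there is a $\delta>0$ such that, in every simple $d$-polytope with at most $n$ facets, all but $O(n^{m-\delta})$ vertices are centers of grids of radius at least $n^\delta$.*

**Theorem 1.2** *For every fixed even $d\ge4$ there is a $\delta'>0$ such that* **MaxQuad** *and* **NearestFacet** *can be solved exactly, on a real RAM, in expected time $O(n^{d/2-\delta'})$.*

The savings obtained from our proofs are far too small to matter in practice. The point is that the exponent $d/2$ is not optimal.

### 1.3 Related Geometric Results

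A $d$-polytope with $n$ facets has $O(n^{\lfloor d/2\rfloor})$ faces [McM70], and for $d\ge4$ it can be constructed within this time [CS89, Cha93a]. We know of no published algorithm for **NearestFacet** with a smaller exponent. Norm maximization is W[1]-hard with the dimension as parameter [KKW15], so the exponent is expected to grow with $d$. Erickson [Eri99] gives lower bounds for other hull problems in odd dimensions, in a restricted model.

Enumeration has been beaten for axis-parallel analogues, such as unions of orthants [Chan13] and largest empty boxes [Chan21]. A recent preprint [EMST26] computes Euclidean minimum spanning trees in $\mathbb R^3$ in near-linear time, improving another classical bound that comes from four-dimensional hulls. We do not use these results.

Our base case, Theorem 3.1, bounds in polar form the number of edge-disjoint triangular faces of a simplicial 4-polytope. It is a special case of a question of Kalai and Ziegler on almost disjoint triangles in space [KS02, SW17]. The argument with upper and lower faces in Lemma 2.1 is the one behind the Upper Bound Theorem [McM70, Sei95]. The sampling techniques are those of [HW87, Cla88, CS89].

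In section 2 we reduce Theorem 1.1 to finding a consistent pairing of the facets at most vertices. Section 3 does this in dimension four, and section 4 passes from dimension $d-2$ to dimension $d$. Section 5 gives the algorithm and section 6 some applications. We conclude in section 7.

## 2 Polytopes and Grids

The dimension $d=2m$ is fixed and $n$ is large. We ignore rounding, and $\tilde O$ hides powers of $\log n$.

A *constraint* is an affine function $h$, standing for the half-space $h\ge0$. It *cuts* a point $x$ if $h(x)<0$. Let $P$ be defined by a set $H$ of $n$ constraints, some possibly redundant. Fix a simplex containing $P$ in its interior, whose constraints we silently add to every sample. For $S\subset H$, let $P_S$ be the part of this simplex that satisfies $S$.

We assume that any $d$ constraints have exactly one common zero, and that no $d+1$ have one. This costs nothing in Theorem 1.1, since small perturbations preserve the combinatorial type of a simple polytope.

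We identify a face with the set of constraints vanishing on it. *Dropping* $k$ constraints from a vertex gives a $k$-face. We call 2-faces *polygons*. A *walk* follows the boundary of a single polygon, so $k$ walks of at most $\ell$ steps reach $O(\ell^k)$ vertices from a given one. We use two standard facts.

**(A)** A $k$-polytope with $n$ facets has $O(n^{\lfloor k/2\rfloor})$ faces, and a triangulation with $O(n^{\lfloor k/2\rfloor})$ simplices [McM70, Cla88].

**(B)** If $R$ is a random $r$-subset of $H$, then with probability at least $1-1/r$ every point of $P_R$ is cut by $O((n/r)\log r)$ constraints [HW87].

Fix a generic linear function as height. The edges going up from a vertex $v$ span its *upper face*, whose lowest vertex is $v$. The *lower face* is defined similarly. The constraint sets of these two faces partition that of $v$.

**Lemma 2.1** *Let $1\le D\le n$. All but $O(n^m/D)$ vertices $v$ of $P$ have the following properties.*

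1. *The upper and lower faces of $v$ have dimension $m$ and at most $D$ vertices each.*
2. *No edge at $v$ lies in two polygons that both have more than $D$ vertices.*

Proof. Each vertex lies in $O(1)$ faces, so $O(n^m/D)$ faces have more than $D$ vertices. Only $O(n^{m-1})$ faces have dimension above $m$. Each face has one lowest and one highest vertex, which gives (1).

Two polygons sharing an edge span a 3-face. If a 3-face has $q$ polygons with more than $D$ vertices, then by planarity at most $3q$ of its edges lie in two of them. Each polygon lies in $d-2$ three-dimensional faces, which gives (2). □

A *pairing* assigns to some vertices a partition of their constraints into $m$ pairs, subject to two conditions.

**(P1)** Of the two edges obtained by dropping one member of a pair, one goes up and the other goes down.

**(P2)** If $v$ and $v'=v-x+y$ are adjacent and both are paired, then the pairs of $v'$ are those of $v$ with $x$ replaced by $y$.

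**Lemma 2.2** *If a pairing omits only $O(n^{m-\eta})$ vertices, then the conclusion of Theorem 1.1 holds for $P$ with $\delta=\eta/(m+2)$.*

Proof. Let $N$ vertices be paired and $\iota$ unpaired. An angle of a polygon at a paired vertex is *straight* if the polygon arises by dropping a pair, and *mixed* otherwise. There are $4\binom m2N$ mixed angles.

Call a polygon *complete* if all its vertices are paired. A complete polygon has no straight angle. Otherwise, by (P2), all its angles would be straight, contradicting (P1) at its lowest vertex. Nor is it a triangle. Going once around a triangle interchanges the two constraints dropped at the first vertex, so by (P2) they would form a pair.

By (P1), each paired vertex is the lowest vertex of $\binom m2$ polygons. Hence there are at least $\binom m2N-O(\iota)$ complete polygons, each using at least four mixed angles. It follows that all but $O(\iota)$ mixed angles belong to quadrilaterals. Call a vertex *regular* if it is paired and all its mixed angles belong to quadrilaterals.

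Let $\ell=n^\delta$. For all but $O(n^{m-\eta}\ell^{m+1})=O(n^{m-\delta})$ vertices $v$, every vertex within $m+1$ walks of at most $\ell+1$ steps from $v$ is regular. For such a $v$, start with its pairs as the $m$ sequences, and lengthen one sequence at a time.

Suppose that a sequence currently ends in $x,x'$. Drop $x$ from each vertex constructed so far that contains both. Two neighboring edges obtained in this way are opposite sides of a quadrilateral, so all of them end on the same constraint $x''$.

This constraint belongs to no other sequence, since it is absent from every vertex we started from. If it belonged to its own sequence, a polygon with a straight angle would close up and be complete. So we may append $x''$, and continue to radius $\ell$. □

At the center of a grid of radius at least two, edges in different directions span quadrilaterals. The two edges in direction $i$ span a polygon with at least six sides, the $i$-th *axis*. The center therefore determines the grid of a given radius, up to symmetry.

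**Lemma 2.3** *Let $h$ be an additional constraint. If $h$ cuts an even number of vertices of every quadrilateral of a grid, then whether it cuts $v(z)$ depends on at most one coordinate of $z$. Otherwise, adding $h$ creates a vertex on an edge of the grid that is not the center of a grid of radius two.*

Proof. A half-plane cannot cut exactly two opposite vertices of a convex quadrilateral. So in the even case, if $h$ separates the ends of one edge, it separates in the same way the ends of all parallel edges between the same two layers. Both layers then have constant sign. A separated edge in another direction would propagate into these layers, which is impossible.

In the odd case, adding $h$ creates a triangle or a pentagon, and no such polygon passes through a center. □

## 3 Dimension Four

In this section $d=4$, so an edge is a triple of constraints. A set of edges is *independent* if no two lie in a common polygon, that is, no two share two constraints.

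**Theorem 3.1** *An independent set of edges of a simple 4-polytope with at most $n$ facets has $O(n^{2-\gamma})$ members, where $\gamma=10^{-8}$.*

We shall project a large independent set to a plane in such a way that two constraints of each edge cut its image, while few others do. This is impossible for many edges.

### 3.1 Projections and combs

Regard points as vectors $(x,1)\in\mathbb R^5$ and constraints as linear functions. Fix an interior point $o$ of $P$, and scale the constraints so that $h(o)=1$. Fix a generic vector $\omega$, and order the constraints by their *slopes* $s(h)=h(\omega)$. Let $X$ be the span of $o$ and $\omega$.

Until the proof of Theorem 3.1, $H$ is split into three intervals $A<B<C$, and $\mathcal F$ is an independent set of edges with one constraint in each interval. Write $y(a,b)$ for the midpoint of the edge of $\mathcal F$ containing $a\in A$ and $b\in B$, if there is one.

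For $b<b'$ in $B$, let $\pi=\pi_{bb'}$ be the projection along $X$ onto the subspace $b=b'=0$. Then
$$h(\pi y)=h(y)-\lambda(s(h)),$$
where $\lambda$ is the affine function taking the values $b(y)$ and $b'(y)$ at $s(b)$ and $s(b')$. Let $y$ be the midpoint of an edge of $\mathcal F$ containing $a\in A$ and $c\in C$, and suppose that $\lambda$ vanishes within the range of slopes of $B$. Then:

**(S1)** If $\lambda$ is increasing, $c$ cuts $\pi y$ and all of $A$ is positive there. This applies to $y=y(a,b)$.

**(S2)** If $\lambda$ is decreasing, $a$ cuts $\pi y$ and all of $C$ is positive there. This applies to $y=y(a,b')$.

Consider a set of constraints $a\in A$ for which both $y(a,b)$ and $y(a,b')$ exist. Let $c(a)$ be the third constraint at $y(a,b)$. The set is a *comb* for $(b,b')$ if it is partitioned into cyclically ordered *teeth* with the following property. Take members of four different teeth in cyclic order, and let $h_i$ be either the $i$-th member $a$ or its $c(a)$. Then the plane $b=b'=0$ of $\mathbb R^4$ contains a convex quadrilateral $v_1v_2v_3v_4$ such that $h_i(v_j)$ is negative for $i=j$ and positive otherwise.

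**Lemma 3.2** *A comb has the following properties.*

1. *If $b(x)=b'(x)=0$ and all of $C$ is positive at $x$, then the members cutting $x$ lie in at most three teeth.*
2. *If $q$ is a linear function vanishing on $X$, then the members $a$ with $q(y(a,b))>0\ge q(y(a,b'))$ lie in at most three teeth.*

Proof. Restrict $h_1,\dots,h_4$ to the three-dimensional space $b=b'=0$, and take any nontrivial linear relation among them. All four are positive where the diagonals of the quadrilateral cross, so coefficients of both signs occur. Evaluating at $v_i$ shows that the coefficient of $h_i$ cannot be the only one of its sign. Hence any three of the functions are independent, and after positive scaling $h_i+h_j=h_k+h_l=:f$ for some partition of the indices.

Suppose that each of four vectors $x_i,x_j,x_k,x_l$ is cut by the function with its own index, and that both functions on the other side of the relation are positive at it. Scale the vectors into the plane $f=1$, and use $(h_i,h_k)$ as coordinates. The segment $x_ix_j$ crosses the unit square from left to right, and $x_kx_l$ crosses it from bottom to top. So the two segments meet. Applied to the $v_i$, this shows that the relation is
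$$h_1+h_3=h_2+h_4 .$$

If either claim fails, choose offending members $a_1,\dots,a_4$ of four teeth in cyclic order. Take $h_1=a_1$, $h_2=c(a_2)$, $h_3=a_3$ and $h_4=c(a_4)$. In case (1), the relation fails at $x$.

In case (2), let $x_i=\pi y(a_i,b')$ for odd $i$, and $x_i=\pi y(a_i,b)$ for even $i$. By (S1), (S2) and the preceding argument, a positive combination of $x_1,x_3$ equals a positive combination of $x_2,x_4$. Since $q\circ\pi=q$, the function $q$ is nonpositive on the first and positive on the second, a contradiction. □

### 3.2 Finding combs

**Lemma 3.3** *Let $k\ge n^\gamma$, $k^{40}\le r\le n^{1/10}$ and $|\mathcal F|\ge n^2/k$. Then at least $n^2/r^{19}$ pairs $(b,b')$ have a comb with at least $n/k^9$ members and with teeth of size at most $k^{12}n/r$.*

Proof. By (B), choose an $r$-subset $R$ such that every point of $P_R$ is cut by at most $\kappa=kn/r$ constraints. Discard the at most $rn$ edges of $\mathcal F$ that use a member of $R$. At least $n/(4k)$ members of $B$ still lie in at least $n/(4k)$ edges each.

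These members have $O(r^8)$ different sign patterns on the $O(r^2)$ vertices of $P_R$, so at least $n/r^9$ of them share a pattern. We show that any set $T$ of $t=k^6$ of these contains a pair with a comb as required. Averaging over $T$ then gives at least $(n/r^9)^2/t^2\ge n^2/r^{19}$ such pairs.

*Locating the edges.* At least $k^5n/4$ edges $(a,b,c)$ of $\mathcal F$ have $b\in T$. For each, minimize $\max(a,c)$ over the facet $b$ of $P_{R\cup T}$. The minimum is at most zero and is attained on an edge of that facet. So this edge has ends $u,v$, possibly equal, cut by $a$ and $c$ respectively.

Discard $(a,b,c)$ if $u$ or $v$ lies on three members of $T$. There are $O(t^3)$ such vertices, so we lose $O(t^3\kappa)=o(n)$ triples.

Otherwise $u\in G$ and $v\in G'$ for polygons $G,G'$ of $P_R$ lying in a common facet $g$. We take $G=G'$ if the edge lies on two members of $R$. If it does not, it lies on $g$ and two members of $T$.

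All members of $T$ cross the same $O(r)$ polygons of $P_R$, since these correspond to the edges of a 3-polytope with $O(r)$ facets. Within the facet $g$ of $P_{R\cup T}$, the edges lying on two members of $T$ and ending on members of $R$ are pairwise disjoint. So the pairs $G\ne G'$ occurring in $g$ form a planar graph. Hence only $O(r)$ pairs $(G,G')$ occur altogether.

*One polygon.* Let $G_T=G\cap P_T$. All members of $T$ cross the same two sides of $G$, so their sides in $G_T$ lie in the convex hull of four vertices of $P_R$. At most $4\kappa$ constraints $h$ cut a point of these sides.

For such an $h$, and for $b\in T$ with a side in $G_T$, the *status* of $b$ for $(h,G)$ records:

- whether $h$ cuts a point of that side;
- the signs of $b$ at the two ends of the segment $G\cap\{h=0\}$, if it exists.

Each of these three bits changes at most twice as $b$ runs around $G_T$.

We claim that if $h$ cuts a point of the side of $b$, and $b'$ has the same status, then $b$ and $b'$ have a common zero in $G$ that is cut by $h$. Indeed, they have the same signs at all vertices of the polygon $G\cap\{h\le0\}$. Each vanishes at a point of this polygon where the other is nonnegative. If they had no common zero there, each would be positive on the whole zero segment of the other. But along a side on which both pass from positive to negative, one is negative at the zero of the other. This proves the claim.

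*Finding a pair.* Let $j=k^3$. Discard $(a,b,c)$ if the status for $(c,G')$ changes within $j$ steps of $b$ around $G'_T$. We lose $O(r\kappa j)=O(k^4n)$ triples.

Split the members of $T$ around each $G'_T$ into at most $t/j+1$ runs of length at most $j$. Classify the remaining triples by $a$, $G$, $G'$, the status of $b$ for $(a,G)$, and the run containing $b$. There are $O(r\kappa t/j)=O(k^4n)$ classes.

We can therefore form $\Omega(k^5n)$ disjoint couples $(a,b,c),(a,b',c')$ within classes, with $b<b'$. Some pair $(b,b')$ occurs for at least $n/k^8$ different constraints $a$.

Let $Q=P_R\cap\{b=b'=0\}$. By the claim, $a$ cuts a vertex of $Q$ in $G$, and $c=c(a)$ cuts a vertex of $Q$ in $G'$. Both vertices lie on the side $g$ of $Q$. So the vertices of $Q$ cut by $a$ or by $c(a)$ form an arc.

*Forming the teeth.* There are at most $2kn$ incidences between vertices of $Q$ and constraints cutting them, and $a\mapsto c(a)$ is injective. So all but $2n/k^9$ of the arcs have at most $2k^{10}$ vertices.

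Number the vertices of $Q$ in order, and split them into blocks at every $k^{11}$-th position, with a random offset. At most $\kappa$ arcs contain the first vertex. Each other short arc is split with probability at most $2/k$. Hence for some offset at least $n/k^9$ arcs lie within blocks.

Let each tooth consist of the constraints $a$ whose arcs lie in one block. It has at most $k^{11}\kappa$ members. The required quadrilaterals are formed by vertices of $Q$. □

### 3.3 Two scales

**Lemma 3.4** *Let $k\ge n^\gamma$, $k^{50}\le r\le n^{1/10}$ and $|\mathcal F|\ge n^2/k$. There are a projection $\pi$ along $X$ and a set $\mathcal F'\subset\mathcal F$ of at least $n^2/k^{800}$ edges with the following property. For each edge $(a,b,c)$ of $\mathcal F'$, the point $\pi y(a,b)$ is cut by $a$, and by at most $k^{13}n/r$ of the members of $A$ that occur in $\mathcal F'$.*

Proof. Let $K=2k$. While at least $n^2/K$ edges are unlabeled, apply Lemma 3.3 to them with parameters $K$ and $r$. Take one resulting comb, for a pair $(b_1,b_2)$. Use it as a label for the edges containing $b_2$ and a member of the comb. In the end at least $n^2/K$ edges are labeled, and each $b_2$ is associated with at most $K^9$ labels.

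Apply Lemma 3.3 to the labeled edges, now with parameters $K$ and $K^{40}$. We obtain at least $n^2/K^{760}$ pairs $(b_2,b_3)$ with combs whose teeth have size at most $n/K^{28}$. In each such comb there are at least $n/K^{18}$ members $a$ whose edges with $b_2$ carry the same label, say a comb for $(b_1,b_2)$.

Put $\pi=\pi_{b_1b_2}$ and $q=b_3\circ\pi$, and let $\lambda$ refer to this projection. At $y=y(a,b_2)$, the function $\lambda$ decreases through zero at $s(b_2)$. Hence
$$q(y)=b_3(y)-\lambda(s(b_3))>0 .$$
By Lemma 3.2(2) for the comb of $(b_2,b_3)$, at least $n/(2K^{18})$ of these members also satisfy $q(y(a,b_3))>0$.

At $y=y(a,b_3)$, this inequality says that $\lambda(s(b_3))<0$, while $\lambda(s(b_2))=b_2(y)>0$. So (S2) applies. By Lemma 3.2(1) for the labeling comb, $\pi y$ is cut by $a$ and by at most $3K^{12}n/r$ members of that comb.

There are at most $nK^9$ labels, so one label serves at least $n/K^{769}$ choices of $b_3$. The corresponding edges, at least $n^2/(2K^{787})$ of them, form $\mathcal F'$. □

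**Proof of Theorem 3.1.** Suppose that an independent set has $n^{2-\gamma}$ edges. At least half of them have their constraints pairwise at least $n^{1-\gamma}/10$ apart in slope order. Choosing two thresholds at random, we obtain $A<B<C$ and a set $\mathcal F$ of $\Omega(n^{2-3\gamma})\ge n^2/k$ edges, where $k=n^{10\gamma}$.

Let $r=k^{700000}$. Apply Lemma 3.4. Then apply it again to $\mathcal F'$, with $k^{800}$ in place of $k$ and $-\omega$ in place of $\omega$, which interchanges $A$ and $C$. We are left with $n^2/k^{640000}$ edges and two projections $\pi,\pi'$ along $X$.

Consider the functions $a\circ\pi$ and $c\circ\pi'$, for the constraints $a$ and $c$ that still occur. They are defined on the three-dimensional space $\mathbb R^5/X$. Each remaining edge gives a vector cut by its own two functions, and by at most $z=2k^{10400}n/r$ functions in all.

Among $n$ half-planes, only $O(nz)$ pairs contain a common point that lies in at most $z$ half-planes. This is the sampling argument of [CS89]. In a sample of rate $1/z$, each such pair is, with probability $\Omega(1/z^2)$, exactly the set of half-planes containing some point, and $N$ half-planes have only $O(N)$ such sets of size two.

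Apply this bound to the vectors on each side of a generic plane. Since the pairs $(a,c)$ are distinct, we get $n^2/k^{640000}=O(n^2/k^{689600})$, a contradiction. □

**Proof of Theorem 1.1 for $d=4$.** Let $D=n^{\gamma/2}$, and call a polygon *long* if it has more than $D$ vertices. An edge in no long polygon shares a polygon with $O(D)$ other edges. By greedy selection and Theorem 3.1, there are $O(Dn^{2-\gamma})$ such edges.

Together with Lemma 2.1, this shows that all but $O(n^{2-\gamma/2})$ vertices satisfy Lemma 2.1(1) and have each of their edges in exactly one long polygon. At such a vertex, pair two constraints if dropping them gives a long polygon.

A long polygon is not contained in the upper or lower face, so (P1) holds. The long polygon through an edge determines both pairs at each end, so (P2) holds. Lemma 2.2 completes the proof. □

## 4 Higher Even Dimensions

Let $m\ge3$ and $p=m-1$. Assume Theorem 1.1 in dimension $2p$, with exponent $\delta_0\le1$. Two nearly identical constraints meet a coarse sample of $P$ in a polytope of dimension $2p$. We use the grids of that polytope to sort the constraints near a face of $P$ by direction.

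Put
$$r=n^{1/(2d^2)},\quad t=r^{\delta_0/3},\quad J=t^{1/(2p+2)},\quad j=J^{1/(p^2+1)},\quad \beta=J^p/t .$$

### 4.1 Double grids

Weight each point by the probability that it is a vertex of $P_S$, where $S$ is a random subset of $H$ of size $r$, $r+1$ or $r+p$, summing over the three sizes. The total weight is $O(r^m)$.

By the $\varepsilon$-net theorem [HW87], there are $O(r^{m+1}\log r)$ test points such that any two constraints with the same signs on them differ in sign on weight $O(1/r)$. At most $r^{d^2}=n^{1/2}$ sign patterns occur. Split the constraints with each pattern into *groups* of size $t$. At most $n^{2/3}$ constraints are left over.

Fix a group $T$. If $S$ is a random subset of $H\setminus T$ of one of the three sizes, then with probability $1-O(t/r)$ all members of $T$ have the same signs on the vertices of $P_S$.

For $e\in T$, let $\Phi_S$ be the facet $e$ of $P_{S\cup T}$. It has dimension $2p+1$. Its facets defined by other members of $T$ are its *walls*. At a vertex on exactly one wall, the edge leaving the wall is a *rung*.

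A vertex of $\Phi_S$ is *good* if:

- it is the center of a grid of radius $4J$ in a wall $e'$, with all sequences drawn from $S$; and
- there is a second wall $e''$ such that replacing $e'$ by $e''$ turns every vertex of this grid into a vertex of $\Phi_S$.

We call the two copies together its *double grid*.

**Lemma 4.1** *For random $e\in T$ and random $S$ of any of the three sizes, the expected number of vertices of $\Phi_S$ that are not good is $O(\beta r^p)$.*

Proof. Since $\Phi_S$ has $O(r^p)$ vertices, we may assume that the members of $T$ agree on the vertices of $P_S$. They then cross the same $O(r^p)$ edges of $P_S$. Each of these edges contains one vertex of $P_{S\cup T}$ that lies on $T$. So on average over $e$, only $O(r^p/t)$ vertices of $\Phi_S$ lie on no wall.

By (A), $O(t^2r^{p-1})$ vertices lie on two or more walls. By Lemma 2.1, $O(tr^{p-1})$ vertices fail to have exactly $p$ upward edges within their wall.

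Call a vertex *ordinary* if neither it nor the other end of its rung is of one of these three kinds. Let $N$ vertices be ordinary and $\iota$ not. The expectation of $\iota$ is $O(r^p/t)$.

Consider the polygons that lie in no wall. They have $2pN$ angles at ordinary vertices. Half of the ordinary vertices have an upward rung, and each of these is the lowest vertex of $p$ such polygons. So at least $pN/2-O(\iota)$ of the polygons have only ordinary vertices. Their sides alternate between rungs and edges of walls, so each has at least four angles. Hence all but $O(\iota)$ of the $2pN$ angles belong to quadrilaterals with ordinary vertices.

By induction, all but $O(tr^{p-\delta_0})$ vertices of the walls are centers of grids of radius $4J$ in their walls. All but $O(J^p\iota)$ of these grids consist of ordinary vertices at which every polygon outside the wall is such a quadrilateral. In such a grid, neighboring rungs are opposite sides of a quadrilateral, so all rungs end on the same wall. Its center is good. □

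### 4.2 Labeling the constraints

**Lemma 4.2** *For some $\eta>0$ depending only on $d$, one can mark $O(n^{m-\eta})$ faces of $P$ so that the following holds. Let $F$ be an unmarked $m$-face, and let $e$ be one of its constraints. The constraints occurring at vertices of $F$ can be given labels in $\{0,\dots,p\}$, with $e$ labeled $0$, so that for every vertex $v$ of $F$ and every $i\ge1$, dropping from $v$ the constraints labeled $i$ gives a marked face.*

Proof. Mark the $O(n^{p+2/3})$ $m$-faces that have a left-over constraint. Fix a group $T$, and take a random $r$-subset $R$ of $H\setminus T$. By (B), with high probability each point of $P_R$ is cut by at most $\kappa=\tilde O(n/r)$ constraints; we take $\kappa\ge n/r$.

We shall mark $\tilde O(n^p/j)$ faces for each $e\in T$. All counts below are expectations, averaged over $e$. By Markov's inequality, some $R$ achieves them all up to a constant factor. Summing over the groups then proves the lemma.

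*Lists.* Let $w$ be a good vertex of $\Phi_R$. Let $N(w)$ be the set of constraints cutting a vertex of its double grid of radius $j+1$. Then $|N(w)|=O(j^p\kappa)$.

Call a constraint $h\notin R\cup T$ *irregular* on a double grid if it cuts exactly one end of some rung, or an odd number of vertices of some quadrilateral in a wall. Let $E(w)$ be the set of constraints irregular on the double grid of radius $2J$ about $w$.

If $h\in E(w)$, then $\Phi_{R+h}$ has a vertex on $h$, lying on an edge of that double grid, that is not good. In the first case the vertex lies on no wall, and in the second we use Lemma 2.3.

For random $h$, the set $R+h$ is a random sample in which $h$ is a random member. By Lemma 4.1, the expected number of vertices on $h$ that are not good is $O(\beta r^{p-1})$. Each accounts for $O(J^p)$ centers $w$. Therefore
$$\sum_w|E(w)|=O(J^p\beta nr^{p-1}).$$

Call $w$ *usable* if it is good and $|E(w)|\le\kappa$. In that case put
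$$M(w)=N(w)\cup E(w)\cup R\cup T .$$
Call $w$ *safe* if it is usable and so is every vertex within $J/2$ steps along its axes. All but $O(J^{p+1}\beta r^p)=O(r^p/J)$ vertices of $\Phi_R$ are safe.

Mark each face of $P$ in the facet $e$ whose constraints lie in $M(w)$ for at least $J/2$ usable vertices $w$. By (A), the facet $e$ of $P_{M(w)}$ has $O(|M(w)|^p)$ faces. So the number of faces marked here is
$$O\big(r^p(j^p\kappa)^p/J\big)=\tilde O(n^p/j).$$

*Locating a face.* Let $F=\{e\}\cup\sigma$ be an $m$-face of $P$, with $\sigma=\{u_1,\dots,u_p\}$. Mark $F$ if $\sigma$ meets $R\cup T$; there are $O(rn^{p-1})$ such faces. Otherwise $\sigma$ defines a face $F^*$ of $\Phi_{R\cup\sigma}$ that contains $F$.

Mark $F$ if $F^*$ has more than $J$ vertices, or has a vertex that is not good. For random $\sigma$, the set $R\cup\sigma$ is a random sample in which $\sigma$ is a random $p$-subset. The polytope $\Phi_{R\cup\sigma}$ has $O(r^p/J)$ faces with more than $J$ vertices. So by Lemma 4.1 we mark $O(n^p(\beta+1/J))$ faces.

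Now take a vertex of $F^*$ and its double grid, with walls $e',e''$. The set $\sigma$ meets each sequence, since otherwise $F^*$ would contain an axis. So we may write the $i$-th sequence as
$$\dots,\ g_i^-,\ g_i,\ u_i,\ g_i^+,\ \dots$$
with all entries other than $u_i$ in $R$. The face $F^*$ is a combinatorial cube. Its vertices are obtained by choosing one of $g_i,g_i^+$ for each $i$, and one of the two walls.

Let $w$ be the vertex on $e'$ with constraints $g_i^-,g_i$ for all $i$. It is also a vertex of $\Phi_R$. Let $\varphi_i$ be the polygon of $\Phi_R$ obtained from $w$ by dropping $g_i^-$ and $g_i$. The constraint $u_i$ cuts an arc of $\varphi_i$ that begins at a neighbor of $w$, and it crosses $\varphi_i$ in the sides $g_i$ and $g_i^+$. In particular, a given $w$ arises from $O(\kappa^p)$ sets $\sigma$.

Mark $F$ if $w$ is not safe, or if one of these arcs has more than $j$ vertices. There are $O(r^p\kappa)$ incidences between vertices and constraints cutting them, and hence $O(r^p\kappa/j)$ arcs this long. Each determines $w$ up to two choices. So this step marks $O(r^p\kappa^p/j)$ faces.

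Suppose that $F$ is still unmarked. Each $\varphi_i$ has more than four sides, so these polygons are the axes of $w$ in $\Phi_R$. The second wall is again $e''$. In the $i$-th sequence of this grid, $g_i^+$ comes at most $j$ places after $g_i$.

Hence choosing one of $g_i,g_i^+$ for each $i$, together with a wall, defines a $p$-cube of the double grid of radius $j+1$ about $w$. Every vertex of $F^*$ lies in one of these cubes. Thus $F$ lies in the convex hull of that double grid. It follows that every constraint occurring at a vertex of $F$ belongs to $N(w)\cup R\cup T$.

*The labels.* Give label $0$ to the members of $R\cup T$, and to the constraints that are irregular on the double grid of radius $J$ about $w$. For any other constraint, Lemma 2.3 shows that its sign on this double grid depends on at most one coordinate. Give it label $i$ if the sign varies with the $i$-th coordinate, and label $0$ if it is constant.

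Let $w'$ lie on the $i$-th axis within $J/2$ steps of $w$. A constraint occurring at a vertex of $F$ and not labeled $i$ belongs to $M(w')$. Indeed, it belongs to $R\cup T$, or it is irregular and belongs to $E(w')$, or its sign is unchanged by the translation and it belongs to $N(w')$. So dropping the constraints labeled $i$ from a vertex of $F$ gives a marked face. □

### 4.3 Completing the induction

Let $D=n^{\eta/2}$, and call a face *small* if it has at most $D$ vertices. Call a vertex *fine* if it satisfies Lemma 2.1 and lies in no small marked face. All but $O(n^{m-\eta/2})$ vertices are fine.

Two constraints of a fine vertex form a *long pair* if dropping them gives a polygon that is not small. By Lemma 2.1(2), the long pairs of the vertex are disjoint.

Let $v$ be fine, and let $F$ be a small $m$-face through $v$. Then $F$ is unmarked. Choose a constraint $e$ of $F$ and apply Lemma 4.2. For $i\ge1$, the *$i$-th class* consists of the constraints of $v$ labeled $i$.

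Dropping a class gives a marked face through $v$, which is not small. So each class meets the constraint set of every small face through $v$. This has two consequences.

- Each class contains exactly one of the $p$ constraints of $F$ other than $e$.
- Each class meets the constraint sets of both the upper and the lower face, and so has at least two members.

There are $2p+1$ constraints of $v$ other than $e$. Hence all classes are long pairs, except possibly one class of size three. In that case the classes cover $v-e$.

We thus have at least $p-1\ge1$ long pairs. Choose a new $e$ inside one of them and repeat the argument. This shows that $v$ has at least $p$ long pairs, each containing exactly one constraint of $F$. Together with the two remaining constraints, they partition $v$ into $m$ pairs. This partition contains every long pair, so it does not depend on $F$. We take it as the pairing of $v$.

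A long pair meets the constraint sets of both the upper and the lower face. By counting, so does the remaining pair. This proves (P1).

Next, let $\{u,x\}$ be a pair of $v$, where $u$ is a constraint of $F$ and $u\ne e$. We claim that $x$ has the same label as $u$. If the class of $u$ has two members, it is a long pair and so equals $\{u,x\}$. If it has three, the other classes are pairs of $v$ not containing $x$, and the classes cover $v-e$. The claim follows.

Finally, let $v$ and $v'$ be adjacent fine vertices, and let $F$ be the upper face of the lower one. It is small and contains both. Let $x$ be a common constraint of $v$ and $v'$ that is not a constraint of $F$, with partners $u$ at $v$ and $u'$ at $v'$.

Since $m\ge3$, we can choose a constraint $e$ of $F$ different from $u$ and $u'$. By the claim, $u$, $x$ and $u'$ have the same label, so $u=u'$. This determines $p$ of the pairs, and hence also the last one. So (P2) holds, and Lemma 2.2 completes the proof of Theorem 1.1. □

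## 5 The Algorithm

We now prove Theorem 1.2. As in [TM00], general position is obtained by symbolic perturbation [ECS97]. The maximum varies continuously, so we take the limit of the perturbed answer. The objective is convex, so it suffices to find the best vertex.

### 5.1 Tools

We use Matoušek's structure for linear programming queries [Mat93]. For $n\le s\le n^m$ and any $\varepsilon>0$, it takes $O(s^{1+\varepsilon})$ preprocessing time. It answers a query, with $O(1)$ additional constraints, in time $\tilde O(n/s^{1/m})$.

Thus for any small $\theta>0$, after $O(n^{m-\theta/2})$ preprocessing, we can follow an edge of $P$ or test a point for membership in time $O(n^\theta)$.

Let $L\le n^{\delta/2}$ be a small power of $n$, with $\delta$ as in Theorem 1.1. Triangulate $P_R$ for a sample $R$ of size $\Theta((n/L)\log n)$. This gives $\tilde O(n^m/L^m)$ simplices, called *cells*.

Let $K(\Delta)$ be the set of constraints that are nonpositive somewhere on the cell $\Delta$. By (B), resampling if necessary, $|K(\Delta)|\le L$ for every cell. The cells and these lists can be found in expected time $\tilde O(n^m/L^{m-1})$ [CS89].

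**Lemma 5.1** *A sequence of $O(L)$ constraints can be preprocessed in time $L^{O(1)}$ so that the following query takes time $O(\log L)$. Given $d-2$ further constraints, consider their common zeros with each two consecutive members of the sequence. Report whether all these points satisfy the whole sequence, and which has the largest objective value.*

Proof. By Cramer's rule, the answer is determined by the signs of $O(L^2)$ polynomials of bounded degree in the coefficients of the query. Treat each monomial as a coordinate. The polynomials become hyperplanes in a space of fixed dimension. Build a point location structure for their arrangement [Cha93b], and store the answer with each face. □

We keep these structures in a dictionary shared by all cells, and build one only when its sequence first appears.

### 5.2 Searching a cell

A vertex of $P$ in the interior of $\Delta$ is an *inner* vertex. It is an *entry* if one of its edges reaches $\partial\Delta$. Every component of the graph of inner vertices contains an entry, unless $P$ lies in the interior of $\Delta$. In that case we use brute force.

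The facets of $\Delta$ have dimension $2m-1$, so their intersections with $P$ can be built in time $\tilde O(L^{m-1})$. They yield all vertices of $P$ on $\partial\Delta$ and, with $O(L^{m-1})$ queries, all entries.

The *box* of an entry $v$ is constructed as follows. Find the polygons at $v$ that are not quadrilaterals; they should split its constraints into $m$ pairs. Walk along each in both directions, up to and including the first constraint outside $K(\Delta)$. This gives $m$ sequences, whose members should all be distinct. If either expectation is not met, the construction *fails*.

Choosing two consecutive members of each sequence gives a *box point*. It is a *boundary* point if it uses an end of a sequence, and an *interior* point otherwise. Boundary points lie outside $\Delta$.

The box is *thin* if some sequence is shorter than $\ell_0=L^{1-1/(2m)}$. This can be decided in $O(\ell_0)$ steps. A box is *accepted* if it passes four tests.

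1. Every boundary point lies in $P$.
2. Every box point satisfies all $m$ sequences, and so is a vertex of the polyhedron $Q$ that they define.
3. No $h\in K(\Delta)$ attains a negative minimum over $Q$ at an interior box point.
4. The best box point lies in $P$.

```
SEARCH CELL
Input: A cell Δ and its list K(Δ).
Output: A point of P at least as good as every vertex of P in Δ,
        if there is such a vertex.

    record the vertices of P on ∂Δ, and list the entries
    for each entry v in no searched component and no accepted box:
        if the box of v is thin then
            search the component of v, recording its vertices
        else
            test the box; if it is accepted, record its best point
        if a construction or a test has failed then
            record all vertices of P in Δ by brute force; exit loop
    return the best point recorded
end{SEARCH CELL}.
```

**Lemma 5.2** SEARCH CELL *is correct for every cell.*

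Proof. It suffices to show that an accepted box contains every component that it meets.

First, all box points satisfy $K(\Delta)$. Suppose that some $h\in K(\Delta)$ cuts one of them, and follow edges of $Q$ from it on which $h$ decreases. All neighbors of an interior point are box points, and by test 1 no boundary point is cut. So the path ends at an interior point that minimizes $h$. This minimum is unique by general position, which contradicts test 3.

Now let an inner vertex $z$ be a box point, necessarily an interior one. Let $z''$ be an inner neighbor of $z$ in $P$, and let $z'$ be the neighboring box point on the same ray. The new constraint at $z''$ belongs to $K(\Delta)$, so $z'$ is not beyond $z''$. The new constraint at $z'$ belongs to $H$, so $z''$ is not beyond $z'$. Hence $z''=z'$. □

**Proof of Theorem 1.2.** Run SEARCH CELL on every cell. Call a cell *clean* if all its inner vertices are centers of grids of radius $n^\delta$. By Theorem 1.1, only $O(n^{m-\delta})$ cells are not clean. Each of them costs $n^\theta L^{O(1)}$, including any new sequence structures.

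In a clean cell, every box is part of a grid, so nothing fails. A box is determined by any of its interior points, and each component lies in a single box.

In a thin box, each inner vertex is within one walk of $\ell_0$ steps from an entry. So deciding thinness and searching components take $O(\ell_0L^{m-1})$ queries in all.

Interior box points are vertices of $P_{K(\Delta)}$, of which there are $O(L^m)$. Hence only $O(L^m/\ell_0^m)=O(L^{1/2})$ boxes are not thin. Checking the entries against these boxes takes time $\tilde O(L^{m-1/2})$. For each such box:

- Tests 1 and 4 take $O(L^{m-1})$ membership queries.
- Test 2, and finding the best point, take one query of Lemma 5.1 for each of the $O(L^{m-1})$ lines of the box in each direction.
- Test 3 consists of at most $L$ linear programs on the same $O(L)$ constraints. These take time $O(L^{7/5})$ for $m=2$, by [Mat93], and time $O(L^2)$ for $m\ge3$.

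A clean cell therefore costs $\tilde O(n^\theta L^{m-1/(5m)})$, apart from building sequence structures.

A sequence arising in a clean cell occurs as an arc of at least $n^\delta$ different polygons, obtained by translating it in another direction of its grid. The polygons of $P$ have $O(n^mL)$ arcs of length at most $L+2$. So clean cells produce only $O(n^{m-\delta}L)$ distinct sequences.

For some constant $C\ge1$, the total expected time is
$$\tilde O\left(n^{m-\theta/2}+n^{m+\theta}L^{-1/(5m)}+n^{m-\delta+\theta}L^C\right).$$
Take $L=n^{\delta/(2C)}$ and then $\theta$ sufficiently small. □

## 6 Further Applications

### 6.1 Grasps and fixtures

By Theorem 1.2, the efficiency of a grasp with $n$ contacts can be computed exactly in expected time $O(n^{3-\delta'})$. For an assembly of a fixed number $k$ of objects the time is $O(n^{3k-\delta'})$, with $\delta'$ depending on $k$.

The **MinCover-B** and **MaxScale-B** algorithms of [TM00], for cover size $c$, spend $O(c\log(n/c)(c\log c)^{\lfloor d/2\rfloor})$ expected time on hulls of samples. Theorem 1.2 replaces each hull when the origin is inside it, and linear programming finds a suitable facet when it is not. For fixed even $d\ge4$ this term becomes $O(c\log(n/c)(c\log c)^{d/2-\delta'})$, with the same guarantees on the output.

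### 6.2 Largest empty balls

Let $n$ sites $u$ and a polytope with $O(n)$ facets be given in $\mathbb R^{2m-1}$, where $m\ge2$. To find the largest empty ball centered in the polytope, maximize $\|x\|^2-z$ over its points $x$, subject to $z\ge2u\cdot x-\|u\|^2$ for all sites and to a large upper bound on $z$. This is an instance of **MaxQuad** in dimension $2m$, so it takes expected time $O(n^{m-\delta'})$.

### 6.3 Membership queries

The classical structure for fast membership queries takes $O(n^{m+\varepsilon})$ preprocessing time [Cla88]. Grids allow its subproblems to be shared.

**Theorem 6.1** *For every fixed even $d=2m\ge4$ there is a $\mu>0$ such that, for every $\varepsilon>0$, a polytope given by $n$ constraints in general position can be preprocessed in expected time $O(n^{m-\mu})$ to answer membership queries in time $O(n^\varepsilon)$.*

Proof. Take a sample $R$ of large constant size $r$, and let $j=r^{\delta/(m+2)}$. By (B), we may assume that each vertex of $P_R$ is cut by at most $\kappa=O((n/r)\log r)$ constraints. Split every polygon of $P_R$ with at least $j$ vertices into arcs of between $j$ and $2j$ vertices. Store three kinds of sets:

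- for each arc, the constraints cutting all its vertices;
- for each center $w$ of a grid of radius $2j$, the constraints that cut $w$ and also cut an odd number of vertices of some quadrilateral of that grid;
- for each other vertex, all constraints cutting it.

By Lemma 2.3, a constraint that cuts a center, and is not in its set of the second kind, cuts its whole arc on the first or the second axis. So the constraints cutting any vertex are covered by at most three stored sets.

The first and third kinds have total size $O(\kappa r^m/j)$. By Lemma 2.3 and Theorem 1.1 applied to $R+h$, as in the proof of Lemma 4.2, the second kind has expected total size $O(j^mnr^{m-1-\delta})$. Resample until the total is $O(\kappa r^m/j)$, and recurse on every stored set $K$. For $\mu=\delta/(m+3)$ and large $r$,
$$\sum_K|K|^{m-\mu}=O(\kappa^{m-\mu}r^m/j)\le\tfrac12n^{m-\mu}.$$
Each node takes expected time linear in its size, so the preprocessing bound follows.

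Reject a query point if it lies outside $P_R$. Otherwise find a simplex containing it in a triangulation of $P_R$. Any constraint cutting the point cuts a vertex of that simplex, so $3(d+1)$ recursive queries on sets of size at most $\kappa$ suffice. For large $r$ this takes time $O(n^\varepsilon)$. □

## 7 Concluding Remarks

We have answered the question of Teichmann and Mishra in all even dimensions $d\ge4$, and hence for spatial grasps and for fixtures of any fixed number of spatial objects. We have not tried to optimize the exponents. It would be interesting to determine the true number of exceptional vertices in Theorem 1.1, particularly for $d=6$.

Odd dimensions are not covered, and dimension five presents a definite obstacle. For a set $Y$ of numbers, let $f_Y$ be the piecewise linear interpolant of $x^2$ at $Y$, defined on the range of $Y$. Given three sets, impose $\xi\ge f_{Y_1}(x)$, $\eta\ge f_{Y_2}(y)$ and $\zeta\ge f_{Y_3}(x+y)$, together with large upper bounds. The convex function
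$$x^2+y^2+(x+y)^2-\xi-\eta-\zeta$$
has maximum zero exactly when $y_1+y_2=y_3$ for some $y_i\in Y_i$. So **MaxQuad** in $\mathbb R^5$ is at least as hard as 3SUM. We do not know whether the hull bound can be beaten in odd dimensions $d\ge7$.

## References

[Cha93a] B. Chazelle. An optimal convex hull algorithm in any fixed dimension. *Discrete Comput. Geom.*, 10:377–409, 1993.

[Cha93b] B. Chazelle. Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.*, 9:145–158, 1993.

[Chan13] T. M. Chan. Klee's measure problem made easy. In *Proc. 54th IEEE Sympos. Found. Comput. Sci.*, pages 410–419, 2013.

[Chan21] T. M. Chan. Faster algorithms for largest empty rectangles and boxes. arXiv:2103.08043, 2021.

[Cla88] K. L. Clarkson. A randomized algorithm for closest-point queries. *SIAM J. Comput.*, 17:830–847, 1988.

[CS89] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.

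[ECS97] I. Z. Emiris, J. F. Canny, and R. Seidel. Efficient perturbations for handling geometric degeneracies. *Algorithmica*, 19:219–242, 1997.

[EMST26] Euclidean minimum spanning trees in three dimensions in near-linear time. Preprint, arXiv:2612.39536, 2026.

[Eri99] J. Erickson. New lower bounds for convex hull problems in odd dimensions. *SIAM J. Comput.*, 28:1198–1214, 1999.

[FC92] C. Ferrari and J. Canny. Planning optimal grasps. In *Proc. IEEE Internat. Conf. Robotics and Automation*, pages 2290–2295, 1992.

[HW87] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151, 1987.

[KKW15] C. Knauer, S. König, and D. Werner. Fixed-parameter complexity and approximability of norm maximization. *Discrete Comput. Geom.*, 53:276–295, 2015.

[KMY92] D. Kirkpatrick, B. Mishra, and C.-K. Yap. Quantitative Steinitz's theorems with applications to multifingered grasping. *Discrete Comput. Geom.*, 7:295–318, 1992.

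[KS02] G. Károlyi and J. Solymosi. Almost disjoint triangles in 3-space. *Discrete Comput. Geom.*, 28:577–583, 2002.

[Mat93] J. Matoušek. Linear optimization queries. *J. Algorithms*, 14:432–448, 1993.

[McM70] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.

[Sei95] R. Seidel. The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Comput. Geom. Theory Appl.*, 5:115–116, 1995.

[SW17] J. Solymosi and C. Wong. Intersecting hexagons in 3-space. arXiv:1705.01272, 2017.

[TM00] M. Teichmann and B. Mishra. Probabilistic algorithms for efficient grasping and fixturing. *Algorithmica*, 26:345–363, 2000.
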